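# On Interpolating Hypothesis Classes and Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split the arms of an adversarial bandit into $K$ groups of sizes $m_1,\dots,m_K$, and let each pull reveal the losses of one whole group. For unrestricted losses, Chen, He and Zhang proved that the minimax regret is $\Theta\big(\sqrt{T\sum_k\log(m_k+1)}\big)$. We study the game in which every group is an arbitrary finite hypothesis class.

Let the $k$-th class have VC dimension $V_k$ and Littlestone dimension $L_k$. We prove that, for large $T$, the minimax regret against an oblivious adversary is
$$\sqrt{T\Big(\max_k L_k+\sum_k (V_k+1)\Big)}$$
up to a factor polynomial in $\log\log\max_k m_k$. This holds for every collection of classes, and the factor depends on neither $T$ nor $K$. Thus the cost of online learning is paid once, and only the cost of learning from i.i.d. samples adds up over the groups.

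No analysis that also applies to adaptive adversaries can give this bound. Our algorithm first learns to collect a small fraction of the best arm's advantage over a baseline, and then boosts this guarantee under partial feedback.

## 1 Introduction

In the $\mathbf m$-MAB problem of Chen, He and Zhang [CHZ23], the player has full information inside a group and bandit feedback across groups. One group of $m_k$ arms, played alone, has squared regret of order $T\log m_k$. Their theorem says that these quantities add up, with an extra constant for each group.

What is it that adds up? For unrestricted losses, $\log m_k$ has two meanings. It measures the difficulty of learning the group from i.i.d. samples, and it measures the difficulty of learning the group online. The upper bound of [CHZ23] uses the second meaning, since it runs an online learner in every group. Their lower bound uses the first, since it comes from best arm identification.

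The two meanings separate once the losses have structure. If the arms of a group are binary hypotheses, the first is the VC dimension and the second is the Littlestone dimension. For $m$ thresholds on a line, these are $1$ and $\lfloor\log m\rfloor$. Since the game is adversarial, one would expect the Littlestone dimensions to add up. We show that they do not.

We describe group $k$ by a set $\mathcal X_k\subseteq\{0,1\}^{m_k}$ of *loss patterns*, which contains $\mathbf 0$ and is closed under $x\mapsto\mathbf 1-x$. In every round, the loss vector of the group lies in the convex hull of $\mathcal X_k$. We call this game $\mathcal X$-MAB. For a class of binary classifiers, the patterns are the error vectors of labelled examples, together with the two constant vectors. Taking $\mathcal X_k=\{0,1\}^{m_k}$ gives $\mathbf m$-MAB.

### 1.1 Main Results

Let $V_k$ and $L_k$ be the VC and Littlestone dimensions of group $k$, as defined in Section 2. Let $V_{\max}$, $L_{\max}$ and $m$ be the largest of the $V_k$, $L_k$ and $m_k$. Put
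$$C=L_{\max}+\sum_{k=1}^K(V_k+1).$$

**Theorem 1.** For every instance of $\mathcal X$-MAB and every $T$, there is an algorithm whose regret on every loss sequence is at most
$$c\,(\log\log 4m)^4\sqrt{CT}+c\,C\log^{23}(4m),$$
where $c>0$ is a universal constant.

The second term does not depend on $T$. The first is nearly optimal on every nontrivial instance.

**Theorem 2.** Suppose that $K\ge2$ or $V_1\ge1$. For all sufficiently large $T$, every algorithm for $\mathcal X$-MAB has, on some loss sequence, regret at least
$$c'\left(\sqrt{TL_{\max}}+\frac{\sqrt{T\sum_k(V_k+1)}}{\log(V_{\max}+2)}\right),$$
where $c'>0$ is a universal constant.

Since $V_{\max}\le\log m$, the two bounds differ by a factor $O((\log\log4m)^5)$ for large $T$. We do not close this remaining gap.

Let $R^*(T)$ be the minimax regret. Write $R^{\rm iid}(T)$ for its analogue with i.i.d. losses, and $R^{\rm full}(T)$ for its analogue when all losses are revealed. Every hard instance used for Theorem 2 belongs to one of these two easier games, which gives the following.

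**Corollary 3.** Under the assumptions of Theorem 2,
$$\max\{R^{\rm iid},R^{\rm full}\}\le R^*\le O\big((\log\log4m)^5\big)\cdot\big(R^{\rm iid}+R^{\rm full}\big).$$

Table 1 gives some examples. For halfspaces, the bound $L_k=\Theta(d^2)$ is from [MT94].

**Table 1.** Regret for large $T$. The last column is tight up to $\mathrm{poly}(\log\log m)$.

| Groups | $V_k$ | $L_k$ | Upper bound of [CHZ23] | This work |
|---|---|---|---|---|
| Monotone losses on $m$ ordered arms | $1$ | $\lfloor\log m\rfloor$ | $\sqrt{TK\log m}$ | $\sqrt{T(K+\log m)}$ |
| Halfspaces on $\{0,1\}^d$ | $d+1$ | $\Theta(d^2)$ | $\sqrt{TKd^2}$ | $\sqrt{T(Kd+d^2)}$ |
| Unrestricted losses | $\lfloor\log m_k\rfloor$ | $\lfloor\log m_k\rfloor$ | $\sqrt{T\sum_k\log(m_k+1)}$ | the same |

As in [CHZ23], the loss sequence is fixed before play. Theorem 1 needs this assumption.

**Proposition 4.** Let $T\ge\sum_kL_k$. If losses may depend on earlier pulls, then against every algorithm some adversary forces expected regret at least $\frac1{20}\sqrt{T\sum_kL_k}$ with respect to a fixed arm.

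### 1.2 Overview of Technique

#### 1.2.1 The upper bound

The usual analyses of mirror descent condition on the past in each round, so they remain valid for adaptive losses. By Proposition 4, they cannot prove Theorem 1.

Consider $K$ classes of thresholds. A fixed arm can surprise an online learner only $L_{\max}$ times during the whole game. On most short time windows, its group can therefore be learned at the VC rate, provided that a few earlier loss patterns are known. This suggests trying one group at a time, for one window each. The difficulty is that the advantage of the best arm may be spread irregularly over windows of unknown lengths.

We first ask for much less than low regret. A *bettor* is given a baseline and has to collect a $1/\mathrm{poly}(\log\log m)$ fraction of the best arm's advantage over it. With this slack it can guess the window length. Moreover, a failed trial costs almost nothing, because the bettor can return to the baseline. Choosing which group to try then becomes a bandit problem with bounded nonnegative rewards.

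We then stack bettors, each using the previous one as its baseline. Every layer removes a fraction of the remaining regret. Early layers are inaccurate and expensive to run, so the layers receive geometrically increasing shares of the rounds.

#### 1.2.2 The lower bounds

The term $\sum_kV_k$ comes from the need to estimate the optimal loss of every group. We make this hard with moment-matching priors, and sum over the groups by comparing with a common null instance, as in [CHZ23]. For Proposition 4, the adversary descends a mistake tree according to the noise that the player has observed.

### 1.3 Organization of the Paper

Section 2 contains definitions and the known algorithms that we use. Section 3 constructs the bettor and proves Theorem 1. Section 4 proves Theorem 2, Corollary 3 and Proposition 4.

### 1.4 Related Works

For one class, the Littlestone dimension governs online learning [Lit88, BPS09, ABD+21]. He and Zhang [HZ22] asked how to play a disjoint union of feedback graphs optimally. Sharp interpolations between experts and bandits with unrestricted losses appear in [CHZ23, EECC23]. Gaps between oblivious and adaptive adversaries are known for stream sampling [ABD+21], bounded-memory learning [PR23] and bandit mistake bounds [FHMM24].

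Several of our ingredients come from earlier work. Experts that flip the predictions of Littlestone's algorithm are from [BPS09]. Our trials combine a Tsallis-type potential tuned as in [EECC23], implicit exploration [KNVM14, Neu15], and an unbalanced guarantee in the spirit of [Lat15]. Trying a few experts on several time scales is inspired by [PZ23, PR23]. Brukhim and Hazan [BH21] boost multiplicative online guarantees under bandit feedback, using full-information weak learners. In our reduction each weak learner pays for its own observations. The moment-matching method is from [LNS99, CL11].

#### 1.4.1 Comparison with [CHZ23]

For unrestricted losses, the bound of [CHZ23] is tight up to a constant, and ours recovers it only up to $\mathrm{poly}(\log\log m)$. For structured groups the improvement can be polynomial in the dimension. With $d$ groups of halfspaces, their bound is $d^{3/2}\sqrt T$. The minimax regret is $d\sqrt T$ up to $\mathrm{polylog}(d)$, the same as for a single group.

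## 2 Preliminaries

### 2.1 Mathematical Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The symbol $\log$ has base two, and $O(\cdot)$ hides universal constants. We often use $z_+\le e^z$ and $(z-a)_+\le z^2/(4a)$ for $a>0$.

### 2.2 VC and Littlestone Dimensions

We regard an arm $h\in[m_k]$ as the function $x\mapsto x(h)$ on $\mathcal X_k$. The VC dimension $V_k$ is the largest number of patterns on which the arms realize every labelling. By Sauer's lemma, the arms realize at most $(n+1)^{V_k}$ labellings of $n$ patterns.

A *mistake tree* for $U\subseteq[m_k]$ is a complete binary tree whose internal nodes carry patterns, such that every root-to-leaf path is followed by some $h\in U$. Here $h$ moves from node $x$ to child $x(h)$. Let $\mathrm{Ldim}(U)$ be the largest depth of such a tree, with $\mathrm{Ldim}(\emptyset)=-1$, and let $L_k=\mathrm{Ldim}([m_k])$. Then $V_k\le L_k\le\log m_k$.

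For nonempty $U$, let $\mathrm{SOA}_U(x)$ be a label $y\in\{0,1\}$ maximizing $\mathrm{Ldim}\{h\in U:x(h)=y\}$. Restricting $U$ to the other label strictly lowers its dimension [Lit88].

### 2.3 $\mathcal X$-MAB

An arm is a pair $a=(k,h)$. The adversary fixes $\ell_{t,k}\in\mathrm{conv}(\mathcal X_k)$ for all $t\in[T]$ and $k\in[K]$. In round $t$, the player pulls $A_t=(k,h)$, loses $\ell_t(A_t)=\ell_{t,k}(h)$ and observes $\ell_{t,k}$. The player knows $T$ and the sets $\mathcal X_k$. Its regret is $\max_a\mathbf E\sum_t(\ell_t(A_t)-\ell_t(a))$.

For the upper bound we may assume $\ell_{t,k}\in\mathcal X_k$. Indeed, the player can replace each observed vector by an independent random pattern with that mean. These patterns can be thought of as drawn before play, and the expected regret to each arm is unchanged.

### 2.4 The Betting Game

This auxiliary game has $n$ steps. The adversary fixes bits $b_t\in\{0,1\}$ and patterns $x_{t,k}\in\mathcal X_k$. Arm $(k,h)$ has payoff
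$$r_t(k,h)=b_t-x_{t,k}(h)\in[-1,1],$$
and we put $G(a)=\sum_tr_t(a)$.

At each step the bettor either *passes* or *bets*. If it passes, it earns nothing and sees nothing. If it bets on $(k,h)$, it earns $r_t(k,h)$ and sees $(b_t,x_{t,k})$. Its *profit* is its total earning.

### 2.5 Two Classical Algorithms

**Exp3** [ACFS02, Theorem 3.1, with exploration rate $1/4$]. Consider a bandit with $J$ arms and fixed rewards in $[0,1]$, whose best arm has total reward $G_{\max}$. Exp3 has expected reward at least $G_{\max}/2-4J\ln J$.

**Prod** [CMS07]. Start with the uniform distribution $u$ on at most $m$ arms. After seeing a payoff vector $r$ with entries in $[-1,1]$, multiply each $u(h)$ by $1+\theta r(h)$ and normalize. If $\theta\le1/2$, then after any number $s$ of steps,
$$\sum_t\langle u_t,r_t\rangle\ge\max_h\sum_tr_t(h)-\frac{\ln m}\theta-\theta s.$$

## 3 The Upper Bound

Let $\mu$ be the least power of two with $\mu\ge\max\{2^{12},1+\log m\}$. Put $\Lambda=\log\mu$ and $n_*=C\mu^{22}$. Sections 3.1 and 3.2 prove the following theorem, and Section 3.3 deduces Theorem 1 from it.

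**Theorem 5.** There are $1\le\lambda=O(\Lambda^2)$ and $1\le B=O(\Lambda\sqrt C)$ with the following property. For every multiple $n\ge n_*$ of $\mu^{11}$, some bettor satisfies, on every sequence and for every arm $a$,
$$\mathbf E[\text{profit}]\ge G(a)/\lambda-B\sqrt n.$$

### 3.1 The Algorithm

Set
$$\varepsilon=\sqrt{C/n},\qquad \Gamma=\sqrt{Cn}=\varepsilon n=C/\varepsilon,\qquad q=\frac1{C\mu^3},$$
$$L=L_{\max}+1,\qquad\kappa=\lceil C/L\rceil,\qquad H_0=150\kappa\Lambda/\varepsilon.$$
We have $K\le C$, $L\le\min\{C,\mu\}$, $\varepsilon\le\mu^{-11}$ and $\Gamma\ge C\mu^{11}$. Moreover,
$$150\Lambda\Gamma/L\le H_0\le300\Lambda\Gamma/L.\tag{1}$$

Divide $[n]$ into $\mu^{11}$ equal consecutive *blocks*. For $0\le j\le6\Lambda$, also divide it into $2^j$ equal consecutive *phases of level $j$*. The phases form a binary tree with $\mu^6$ leaves, and each phase is a union of blocks.

**Hints.** In each block, independently choose a uniformly random ordered $K$-tuple of distinct steps. At the $k$-th of these steps, bet on any arm of group $k$. The observed pattern is the *hint* of that group and block.

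All other components are told that $b_t=0$ and all patterns are $\mathbf 0$ on hint steps, and their bets on these steps are not executed. From now on $r_t$ and $x_{t,k}$ refer to this modified sequence, while $G(a)$ keeps its original value. The hint steps cost at most $K\mu^{11}\le\Gamma$, and
$$\sum_tr_t(a)\ge G(a)-\Gamma.\tag{2}$$

**Scouting.** Give every step an independent label. For each $k$ the label is $k$ with probability $q$. It is *main* with the remaining probability $\bar q=1-Kq\ge1/2$. Let $\chi_t$ indicate a main step.

All groups are initially alive. On steps labelled $k$, while group $k$ is alive, bet on it using Prod with rate $\mu\varepsilon$. The group *dies* at the end of the first step after which every one of its arms has total payoff at most $-1/\varepsilon$ on these steps. Later steps labelled $k$ are passed. Let $\sigma_k$ be the step of death, or $n$ if there is none.

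**Experts.** A *follower* of group $k$ in phase $I$ has a rate $\theta$ and guides $\varphi_t:\mathcal X_k\to\{0,1\}$. It starts the phase with the uniform distribution $u$ on $[m_k]$. After each step $t\le\sigma_k$ labelled $k$, it multiplies $u(h)$ by
$$1+\theta\big(\varphi_t(x_{t,k})-x_{t,k}(h)\big)$$
and normalizes. Its payoff is $y_t=\chi_t\mathbf 1[t\le\sigma_k]\,\langle u_t,r_t(k,\cdot)\rangle$. We use three kinds of experts.

- The *plain follower* has $\theta=\mu^5\varepsilon$ and $\varphi_t\equiv0$.
- A *guided follower* has $\theta=\mu^{10}\varepsilon$ and is indexed by a pair $(U,F)$. Here $U$ is a cell of the partition of $[m_k]$ by the hints preceding $I$, and $F$ is a set of blocks in $I$. Its guide during a block is $\mathrm{SOA}_U$. At the end of a block with hint $x$, it takes the label $\mathrm{SOA}_U(x)$ and flips it if the block is in $F$. It then restricts $U$ to the arms giving $x$ that label, unless there are none.
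- A *late arm* $h$ has payoff $y_t=\chi_t\mathbf 1[t>\sigma_k]\,r_t(k,h)$.

To *follow* an expert is to bet on an arm drawn from $u_t$, or on $h$ for a late arm, when the indicators in its payoff equal one. Otherwise no bet is needed, since the payoff is known to be zero. A *team* is a set of experts of the same kind, group and phase. Following one expert reveals the payoffs of its whole team.

**Trials.** A trial is run during one phase, on at most $\kappa'$ teams of at most $N$ experts each. Put $\eta=\varepsilon/\kappa'$ and $p=\lceil1+\ln(N\mu^8)\rceil$. The trial has a threshold
$$H\ge6p/\eta.\tag{3}$$
Define
$$\psi(z)=\frac{H}{\mu^8\kappa'N}\Big(1-\frac zH\Big)^{-p}\quad(z<H),\qquad\Phi(\hat Y)=\min_{\beta\ge0}\Big\{\beta+\sum_f\psi(\hat Y(f)-\beta)\Big\},$$
where $f$ ranges over the experts and $\psi=\infty$ on $[H,\infty)$.

Start from $\hat Y=0$. At each step take the minimizing $\beta$ and set $\pi(f)=\psi'(\hat Y(f)-\beta)$. First-order optimality gives $\sum_f\pi(f)\le1$. Follow $f$ with probability $\pi(f)$, and follow no expert with the remaining probability. If $P$ is the total probability of the team of $f$, add to $\hat Y(f)$ the estimate
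$$\hat y_t(f)=1-\frac{(1-y_t(f))\,\mathbf 1[\text{the team of $f$ is followed}]}{P+\eta}.$$
The *score* $\Psi\ge0$ of the trial is the final value of $\Phi(\hat Y)$.

**Campaigns.** A campaign fixes a level and a set of groups. It packs these groups into the least possible number $J$ of *bundles* of size at most $\kappa'$. In each phase of its level, Exp3 chooses a bundle, a trial is run on the teams of that bundle, and Exp3 receives the reward $\min\{\Psi/H,1\}$.

The campaigns are listed below, for $v\in\{1,2,4,\dots,\mu\}$, $0\le j\le6\Lambda$ and $0\le i\le\Lambda$. A campaign without groups does nothing and has score zero.

| Campaign | Level | Groups | Team of a group | $\kappa'$ | $N$ | $H$ |
|---|---|---|---|---|---|---|
| Long$(v,j)$ | $j$ | $v/2<V_k+1\le v$ | guided followers with $\#F\le v$ | $\kappa$ | $\mu^{24v}$ | $vH_0$ |
| Short$(i)$ | $6\Lambda$ | all | the plain follower | $2^i\kappa$ | $1$ | $2^iH_0$ |
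| Late | $0$ | all | all late arms | $K$ | $m$ | $\mu^2\Gamma$ |

> **Algorithm 1 (the bettor).** Choose one campaign uniformly at random. Collect hints, scout, and run the chosen campaign.

We check the parameters. By Sauer's lemma, a team in Long$(v,j)$ has at most $(\mu^{11}+1)^{2v}\le N$ members. In the three rows, $p$ is at most $25v\Lambda$, $25\Lambda$ and $\mu$ respectively, so (3) holds.

We always have $J\le L\le\mu$. When $J\ge2$, it is at most twice the number of groups divided by $\kappa'$. Also, Long$(v,j)$ has at most $2C/v$ groups. Together with (1), this shows that every campaign satisfies
$$H\le\mu^2\Gamma,\qquad HJ\ln J=O(\Lambda^2\Gamma).\tag{4}$$

### 3.2 Analysis

Once the hint steps and the labels are fixed, all death times and all expert payoffs are fixed numbers. In particular, they do not depend on what the campaign does. Section 3.2.1 works under this conditioning.

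#### 3.2.1 Trials and campaigns

Write $Y_I(f)=\sum_{t\in I}y_t(f)$.

**Lemma 6.** A trial in phase $I$ satisfies

1. $\mathbf E[\text{profit}]\ge\mathbf E\Psi-\mu^{-8}H-12\varepsilon|I|$;
2. $\mathbf E(Y_I(f)-H-\Psi)_+\le H/6$ for each of its experts $f$.

*Proof.* Fix a step and an expert, and write $z=\hat Y(f)-\beta$ and $\pi=\psi'(z)$. Solving for $1-z/H$ and using (3) gives
$$\frac{\psi''(z)}{\psi'(z)}=\frac{p+1}{H-z}=\frac{p+1}H\Big(\frac{\mu^8N\kappa'\pi}p\Big)^{\frac1{p+1}}\le\frac{e(p+1)}H(1+\kappa'\pi)\le\eta(1+\kappa'\pi).$$
The right side is at most $2\varepsilon\le1/4$, so $H-z\ge2(p+2)$. Hence $\psi''(z+s)\le2\psi''(z)$ for all $s\le1$, and therefore
$$\psi(z+s)\le\psi(z)+\pi s+\pi\eta(1+\kappa'\pi)s^2\qquad(s\le1).$$

We bound the next value of $\Phi$ by keeping $\beta$ unchanged. The estimates satisfy
$$\hat y_t(f)\le1,\qquad\mathbf E\hat y_t(f)\le y_t(f)+2\eta/P,\qquad\mathbf E\hat y_t(f)^2\le5/P.$$
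Thus the conditional expected increase of $\Phi$ is at most
$$\sum_f\pi(f)y_t(f)+\sum_{\text{teams}}\big(2\eta+5\eta(1+\kappa'P)\big)\le\sum_f\pi(f)y_t(f)+12\varepsilon.$$
The sum on the right is the expected earning of the step. Since $\Phi(0)\le\mu^{-8}H$, the first claim follows.

For the second claim, put $w=1-y_t(f)\in[0,2]$. The inequality $s/(1+s/2)\le\ln(1+s)$ for $s\ge0$ gives $\eta w/(P+\eta)\le\ln(1+\eta w/P)$. Conditionally on the past,
$$\mathbf Ee^{\eta(y_t(f)-\hat y_t(f))}\le(1+\eta w)e^{-\eta w}\le1.$$
At the end of the trial we therefore have $\mathbf E(Y_I(f)-\hat Y(f))_+\le1/\eta\le H/6$. Finally, $\Psi\ge\beta>\hat Y(f)-H$. ∎

Let $Q$ denote the sum of the scores in a campaign.

**Lemma 7.** Every campaign has expected profit at least $\mathbf EQ-13\Gamma$. Fix one of its groups, and let $Y_I$ be the largest $Y_I(f)$ in the team of that group. Then
$$H\cdot\#\{I:Y_I\ge2H\}\le4\mathbf EQ+O(\Lambda^2\Gamma).\tag{5}$$
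If $J=1$, then also
$$\sum_I(Y_I-2H)_+\le\mathbf EQ.\tag{6}$$

*Proof.* For the profit, sum Lemma 6(1) over at most $\mu^6$ phases and use (4).

Draw in advance an independent random seed for the trial of every bundle in every phase. This fixes the reward table of Exp3. If $Y_I\ge2H$, the bundle containing our group has
$$\min\{\Psi,H\}\ge H-(Y_I-H-\Psi)_+.$$
By Lemma 6(2), its expected reward in that phase is at least $1/2$. The guarantee of Exp3 now gives
$$\mathbf EQ\ge\tfrac H4\,\#\{I:Y_I\ge2H\}-4HJ\ln J,$$
and (4) yields (5).

If $J=1$, the group takes part in every trial. Then Lemma 6(2) and $\Psi\ge0$ give (6). ∎

#### 3.2.2 The accuracy of followers

Fix an arm $a=(k,h^*)$. For a phase $I$, put
$$g(I)=\sum_{t\in I,\ t\le\sigma_k}\chi_tr_t(a).$$
A follower learns only from scouting steps. The next lemma shows that it is accurate on main steps as well.

**Lemma 8.** Condition on the hint steps. Let $f$ be a follower of group $k$ in phase $I$ with rate $\theta$. Let $D$ be the number of $t\in I$ with $\varphi_t(x_{t,k})\ne x_{t,k}(h^*)$. Then, over the random labels,
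$$\mathbf E\Big(g(I)-Y_I(f)-2\theta D-\frac{2\mu}{q\theta}\Big)_+\le\frac{2e^{-\mu/2}}{q\theta}.$$

*Proof.* For $t\le\sigma_k$ define
$$d_t=\varphi_t(x_{t,k})-x_{t,k}(h^*),\qquad z_t=\langle u_t,x_{t,k}\rangle-x_{t,k}(h^*),$$
and set both to zero afterwards. They lie in $[-1,1]$ and are determined by the labels before $t$. Moreover, $g(I)-Y_I(f)=\sum_{t\in I}\chi_tz_t$.

On a step labelled $k$ we have $u_t(h^*)/u_{t+1}(h^*)=1-s$, where $s=\theta z_t/(1+\theta d_t)$. Since $\theta\le1/4$,
$$\sqrt{1-s}\le1-\frac s2-\frac{s^2}{12}\le1-\frac{\theta z_t}2+\frac23\theta^2|d_t|-\frac{\theta^2z_t^2}{19}.$$

Let $\omega=q\theta/(2\bar q)\in[q\theta/2,q\theta]$. Use $e^{\omega z_t}\le1+\omega z_t+\omega^2z_t^2$ and $q\le1/19$. The terms linear in $z_t$ cancel, and the quadratic terms have nonpositive sum. Hence
$$\bar q(e^{\omega z_t}-1)+q(\sqrt{1-s}-1)\le\tfrac23q\theta^2|d_t|\le2\omega\theta|d_t|.$$
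It follows that
$$u_t(h^*)^{-1/2}\exp\Big(\omega\sum_{t'\in I,\ t'<t}(\chi_{t'}z_{t'}-2\theta|d_{t'}|)\Big)$$
is a supermartingale. Its initial value is $\sqrt{m_k}\le e^{\mu/2}$. Therefore
$$\mathbf E\exp\big(\omega(g(I)-Y_I(f)-2\theta D)-\mu\big)\le e^{-\mu/2}.$$
Apply $z_+\le e^z$ and $1/\omega\le2/(q\theta)$. ∎

For the plain follower $f_I^0$ in a leaf $I$, we have $D\le n/\mu^6$ and $1/(q\theta)=\Gamma/\mu^2$. So $2\theta D+2\mu/(q\theta)\le4\Gamma/\mu\le H_0$, and
$$\sum_{\text{leaves }I}\mathbf E\big(g(I)-Y_I(f_I^0)-H_0\big)_+\le2\mu^4e^{-\mu/2}\Gamma\le\Gamma.\tag{7}$$

For guided followers, let $U_i$ be the set of arms that agree with $h^*$ on all hints of group $k$ before block $i$. Call block $i$ a *mistake* if $\mathrm{SOA}_{U_i}$ and $h^*$ disagree on its hint. Each mistake lowers $\mathrm{Ldim}(U_i)$, so there are at most $L$ mistakes.

Given $U_i$, the hint is a uniform sample from its block. Hence the expected total number of steps at which $\mathrm{SOA}_{U_i}$ disagrees with $h^*$ is at most $Ln/\mu^{11}$. Zeroing the hint steps can only lower this number.

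Let $v$ be the power of two with $v/2<V_k+1\le v$. Call a phase *shallow* if it contains at most $v$ mistakes. For a shallow phase $I$ of level $j$, take $U$ to be the cell of $h^*$ and $F$ to be the mistakes in $I$. This gives a follower $f_I$ in Long$(v,j)$ whose guides are exactly the functions $\mathrm{SOA}_{U_i}$. It is determined by the hints, so Lemma 8 applies to it. Here $1/(q\theta)=\Gamma/\mu^7$, and for each level $j$ we obtain
$$\mathbf E\sum_{\substack{I\text{ shallow}\\ \text{of level }j}}\big(g(I)-Y_I(f_I)\big)_+\le2\mu^{10}\varepsilon\frac{Ln}{\mu^{11}}+\mu^6(2\mu+2)\frac\Gamma{\mu^7}\le6\Gamma.\tag{8}$$

#### 3.2.3 The profit of Algorithm 1

*Proof of Theorem 5.* For each campaign, let $Q$ be the total score it obtains if chosen. We bound $G(a)$ in terms of the sum of the expected scores.

**Payoff before death.** Put $H=vH_0$, and call a phase *large* if $g(I)\ge3H$. We claim that
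$$g([n])_+\le3H\big(1+\#\{\text{large phases}\}\big)+\sum_{\text{leaves }I}(g(I)-3H_0)_+.\tag{9}$$
To see this, start with $[n]$ and repeatedly split any large piece that is not a leaf. Each split increases the number of pieces by one. Every final piece either has $g(I)<3H$ or is a leaf, which proves (9). Since $v<2L$, (1) gives $H=O(\Lambda\Gamma)$.

On each level, at most $L/v$ phases are not shallow, and $HL/v=O(\Lambda\Gamma)$. A large shallow phase satisfies $Y_I(f_I)\ge2H$ or $g(I)-Y_I(f_I)\ge H$. By (5) and (8),
$$H\,\mathbf E\#\{\text{large phases of level }j\}\le4\mathbf EQ_{\mathrm{Long}(v,j)}+O(\Lambda^2\Gamma).$$

For the leaves, put $H_i=2^iH_0$. Every real $y$ satisfies
$$(y-2H_0)_+\le\sum_{i<\Lambda}2H_i\mathbf 1[y\ge2H_i]+(y-2H_\Lambda)_+.$$
Apply this to $y=Y_I(f_I^0)$. The campaign Short$(\Lambda)$ has one bundle, because $\mu\kappa\ge K$. So (5), (6) and (7) give
$$\mathbf E\sum_{\text{leaves }I}(g(I)-3H_0)_+\le8\sum_i\mathbf EQ_{\mathrm{Short}(i)}+O(\Lambda^3\Gamma).$$
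Substituting both bounds in (9), we get
$$\mathbf E\,g([n])_+\le12\sum_j\mathbf EQ_{\mathrm{Long}(v,j)}+8\sum_i\mathbf EQ_{\mathrm{Short}(i)}+O(\Lambda^3\Gamma).\tag{10}$$

**Payoff after death.** Put $g'=\sum_{t>\sigma_k}\chi_tr_t(a)$. By (6), $\mathbf E(g'-2\mu^2\Gamma)_+\le\mathbf EQ_{\mathrm{Late}}$. Let $\zeta_t$ indicate the label $k$, and define
$$Z=\sum_{t\le\sigma_k}\Big(\chi_t-\frac{\bar q}q\zeta_t\Big)r_t(a).$$
This is a stopped martingale with $\mathbf EZ^2\le2n/q=2\mu^3\Gamma^2$. If group $k$ dies, then
$$g([n])\le Z-\frac1{2q\varepsilon}=Z-\frac{\mu^3\Gamma}2.$$
If it does not die, then $g'=0$. In both cases,
$$g([n])+g'\le g([n])_++(g'-2\mu^2\Gamma)_++(Z-\mu^3\Gamma/4)_+.$$
The last term has expectation at most $2\Gamma$. By (2), the left side has expectation at least $\bar q(G(a)-\Gamma)$. Scores are nonnegative and $\bar q\ge1/2$, so (10) yields
$$G(a)\le24\sum_{\text{campaigns}}\mathbf EQ+O(\Lambda^3\Gamma).\tag{11}$$

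**Costs.** When the scouting of a group ends, its best arm has total payoff at least $-1/\varepsilon-1$ on the scouted steps. By the guarantee of Prod, the expected loss from scouting this group is at most
$$\frac1\varepsilon+1+\frac{\ln m}{\mu\varepsilon}+\mu\varepsilon qn\le\frac4\varepsilon.$$
Scouting thus costs at most $4\Gamma$ in total, and hints cost at most $\Gamma$.

There are $n_c=\Theta(\Lambda^2)$ campaigns. By Lemma 7 and (11),
$$\mathbf E[\text{profit}]\ge\frac1{n_c}\sum_{\text{campaigns}}\mathbf EQ-18\Gamma\ge\frac{G(a)}{24n_c}-O(\Lambda\Gamma).\qquad∎$$

### 3.3 A Reduction from $\mathcal X$-MAB to Betting

Theorem 1 is trivial for $T<n_*$, so assume $T\ge n_*$. Put $\delta=1/(4\lambda)$. Let $\gamma$ be the distribution on $[M]$ with $\gamma_j\propto(1+\delta)^j$, where $M$ is the largest integer for which $\gamma_1T\ge n_*$. Increasing $M$ by one divides $\gamma_1$ by at most $3$, so $\gamma_1T\le3n_*$.

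Let $n_j$ be the least multiple of $\mu^{11}$ that is at least $2\gamma_jT$. Then $n_*\le n_j\le3\gamma_jT$. Bettor $j$ is an independent copy of Algorithm 1 with horizon $n_j$, and it passes forever after $n_j$ steps. Its random seed is drawn in advance, so its next decision is always defined, whether or not we execute it.

> **Algorithm 2 (the player).** In round $t$:
>
> 1. Let $a_t^0$ be a fixed arm. Toss independent fair coins $c_{t,1},\dots,c_{t,M}\in\{0,1\}$.
> 2. For $j=1,\dots,M$: if bettor $j$ is about to bet on an arm and $c_{t,j}=1$, let $a_t^j$ be that arm. Otherwise let $a_t^j=a_t^{j-1}$.
> 3. Draw $j=j_t\sim\gamma$ independently and pull $a_t^j$.
> 4. Advance only bettor $j$ by one step. If it bet on group $k$, report $(0,\ell_{t,k})$ when $c_{t,j}=1$, and $(\ell_t(a_t^{j-1}),\mathbf 0)$ when $c_{t,j}=0$.

*Proof of Theorem 1.* Fix an arm $a^*$ and define
$$R_j=\mathbf E\sum_{t=1}^T\big(\ell_t(a_t^j)-\ell_t(a^*)\big).$$
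Since $j_t$ is independent of $a_t^1,\dots,a_t^M$, the regret of the player to $a^*$ is $\sum_j\gamma_jR_j$.

The steps of bettor $j$ are the rounds with $j_t=j$. Its payoffs are
$$r_t^j(a)=(1-c_{t,j})\ell_t(a_t^{j-1})-c_{t,j}\ell_t(a).$$
Bettors with smaller indices are never affected by bettor $j$. Condition on their seeds, on all coins and on all $j_t$. Then bettor $j$ faces a fixed sequence of the betting game, which we truncate or pad with zeros to length $n_j$. So Theorem 5 applies.

We now compute the unconditional expectations of both sides of that theorem. Suppose that bettor $j$ is about to bet on $a$. Given the past, its expected earning in round $t$ is
$$\frac{\gamma_j}2\,\mathbf E\big[\ell_t(a_t^{j-1})-\ell_t(a)\big]=\gamma_j\,\mathbf E\big[\ell_t(a_t^{j-1})-\ell_t(a_t^j)\big].$$
If it is about to pass, its earning and the right side are both zero. Its expected profit is therefore $\gamma_j(R_{j-1}-R_j)$.

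Likewise, the expected total payoff of $a^*$ before truncation is $\gamma_jR_{j-1}/2$. Truncation changes this by at most $\mathbf E(\mathrm{Bin}(T,\gamma_j)-2\gamma_jT)_+\le1/4$. Theorem 5 gives
$$\gamma_j(R_{j-1}-R_j)\ge2\delta\gamma_jR_{j-1}-3B\sqrt{\gamma_jT}.$$

Put $w_j=\gamma_j(R_j)_+$, where $\gamma_0=\gamma_1/(1+\delta)$. Since $(1-2\delta)(1+\delta)\le1-\delta$,
$$w_j\le(1-\delta)w_{j-1}+3B\sqrt{\gamma_jT},\qquad w_0\le3n_*.$$
Summing over $j$ gives $\delta\sum_{j\ge1}w_j\le3n_*+3B\sqrt T\sum_j\sqrt{\gamma_j}$. Finally,
$$\Big(\sum_j\sqrt{\gamma_j}\Big)^2\le2\sum_j\gamma_j\sum_{i\ge0}(1+\delta)^{-i/2}=O(\lambda).$$
The regret is therefore
$$O\big(\lambda n_*+\lambda^{3/2}B\sqrt T\big)=O\big(\Lambda^2C\mu^{22}+\Lambda^4\sqrt{CT}\big).\qquad∎$$

## 4 Regret Lower Bounds

### 4.1 Regret Lower Bound for $\mathcal X$-MAB

We use three known results.

- **(A)** [BPS09] For a class of Littlestone dimension $d\le T$, there is a random sequence of labelled examples, drawn before play, on which every learner with full information has expected regret $\Omega(\sqrt{dT})$.
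- **(B)** [ACFS02] For $2\le K\le T$, every algorithm for the $K$-armed bandit has expected regret $\Omega(\sqrt{KT})$ on some i.i.d. Bernoulli instance.
- **(C)** [CL11, Lemma 1 and the remark after it] For every even $D>0$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $D$, and for which $\Delta=\mathbf E_{\nu_1}|u|-\mathbf E_{\nu_0}|u|=\Omega(1/D)$.

*Proof of Theorem 2.* Apply (A) to a group of dimension $L_{\max}$, and give all other groups the loss vector $\mathbf 1$. This gives $\Omega(\sqrt{TL_{\max}})$ and settles the case $K=1$. For $K\ge2$, applying (B) with the patterns $\mathbf 0$ and $\mathbf 1$ gives $\Omega(\sqrt{TK})$.

Let $D$ be the least even integer with $D\ge2\log(V_{\max}+2)+20$, and take $\nu_0,\nu_1,\Delta$ from (C). Call group $k$ *rich* if $V_k\ge1000/\Delta^2$, and let $W$ be the sum of $V_k$ over the rich groups. Then $\sum_k(V_k+1)\le W+O(KD^2)$. It remains to prove the bound $\Omega(\sqrt{TW}/D)$. If $W\le200V_{\max}$, this follows from (A), so assume $W>200V_{\max}$.

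**The instances.** Let $s=\lceil800T/W\rceil$. For large $T$ we have $s\ge D$. Groups that are not rich always have loss vector $\mathbf 1$.

In a rich group $k$, fix shattered patterns $x_1,\dots,x_{V_k}$ and a vector $u\in[-1,1]^{V_k}$. In each round, draw a uniform index $i$ and a sign $\xi\in\{\pm1\}$ with mean $u_i/\sqrt s$. The loss vector is $x_i$ if $\xi=1$, and $\mathbf 1-x_i$ otherwise. We may reveal $(i,\xi)$ when the group is pulled. Since the patterns are shattered, the best mean loss in the group is
$$\frac12-\frac{\|u\|_1}{2V_k\sqrt s}.$$

For $b\in\{0,1\}$, let $\tilde\nu_{b,k}$ be $\nu_b^{\otimes V_k}$ conditioned on $\|u\|_1/V_k$ lying within $\Delta/3$ of its mean. By Chebyshev's inequality, this event has probability at least $0.99$.

Under $\mathbf P_0$, every rich group $k$ independently draws its vector from $\tilde\nu_{0,k}$. The measure $\mathbf P_k$ differs only in that group $k$ uses $\tilde\nu_{1,k}$. Under $\mathbf P_k$, every arm outside group $k$ has mean loss at least $\Delta/(6\sqrt s)$ above the best.

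**Indistinguishability.** Let $T_k$ count the pulls in group $k$. Choose a rich $k$ with $\mathbf E_0T_k\le TV_k/W$, and put
$$n=\lfloor100TV_k/W\rfloor\le\min\{T/2,\ V_ks/8\}.$$
Then $\mathbf P_0[T_k\le n]\ge0.99$. This event depends on group $k$ only through its first $n$ observations. We bound the total variation distance between their laws under $\mathbf P_0$ and $\mathbf P_k$.

Removing the conditioning from the two priors costs at most $0.02$. The probability that some index occurs more than $s$ times is at most $V_k(e/8)^s\le0.01$.

Fix an index sequence in which this does not happen. Under $\nu_b^{\otimes V_k}$, the signs belonging to different indices are independent. The signs $\xi_1,\xi_2,\dots$ belonging to one index have density
$$\sum_A s^{-|A|/2}\,\mathbf E_{\nu_b}\big[u^{|A|}\big]\prod_{l\in A}\xi_l$$
with respect to the uniform law, where $A$ ranges over sets of positions. By moment matching and orthogonality, the squared $L^2$ distance between the two densities is at most
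$$4\sum_{j>D}\binom sjs^{-j}\le4\sum_{j>D}\frac1{j!}\le4\cdot2^{-D}.$$
Summed over the indices, the total variation distance is at most $V_k2^{-D/2}\le0.01$.

Consequently $\mathbf P_k[T_k\le T/2]\ge0.9$. The expected regret under $\mathbf P_k$ is at least
$$0.9\cdot\frac T2\cdot\frac\Delta{6\sqrt s}=\Omega\Big(\frac{\sqrt{TW}}D\Big).$$
All losses are drawn independently of the player, so some fixed sequence attains this bound. ∎

*Proof of Corollary 3.* The first inequality holds because both games are easier than $\mathcal X$-MAB. In the preceding proof, the instance from (A) is hard even with full information, and all other instances are mixtures of i.i.d. instances. Hence $R^{\rm iid}+R^{\rm full}=\Omega(\sqrt{CT}/\log\log4m)$. Now apply Theorem 1. ∎

### 4.2 The Loss Sequence Must Be Fixed in Advance

*Proof of Proposition 4.* Assume $\sum_kL_k>0$, and let $w=\big\lceil\sqrt{2T/\sum_kL_k}\big\rceil$. Each group $k$ starts at the root of a mistake tree of depth $L_k$, with a counter $S=0$.

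In each round, a group at node $x$ draws a sign $\xi$. Its loss vector is $x$ if $\xi=1$, and $\mathbf 1-x$ otherwise. If the group is pulled, $\xi$ is added to its counter. When the counter reaches $w$ or $-w$, the group moves to child $0$ or $1$ respectively and resets the counter. At a leaf the group is *finished*, and all its later losses are $1/2$.

Under the null law all signs are fair, so the player's expected loss is $T/2$. Choose $k$ with $L_k\ge1$ and $\mathbf E_0T_k\le TL_k/\sum_{k'}L_{k'}$. Until group $k$ is finished, each pull in it increases $S^2+w^2\cdot(\text{current depth})$ by one in expectation. Hence it finishes with probability at most $\mathbf E_0T_k/(w^2L_k)\le1/2$.

For $\tau\in\{\pm1\}^{L_k}$, modify group $k$ so that the sign at its $i$-th node has mean $\tau_i/(w+\tau_iS)$. The counter can then exit only at $\tau_iw$. Let $h_\tau$ be an arm that follows the resulting path. Its conditional expected loss is at most $1/2-1/(4w)$ until the group is finished.

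The likelihood ratio of the player's history with respect to the null law telescopes to
$$\prod_{i=1}^{L_k}\Big(1+\frac{\tau_iS_i}w\Big).$$
Here $S_i$ is the last value of the counter at the $i$-th node, or zero if that node was not reached. The average of this product over uniform $\tau$ is one. So for uniform $\tau$, the history has exactly the null law.

The player therefore still loses $T/2$ in expectation, and the group remains unfinished with probability at least $1/2$. For some fixed $\tau$, the expected regret to $(k,h_\tau)$ is at least
$$\frac T{8w}\ge\frac1{20}\sqrt{T\sum_kL_k}.\qquad∎$$

## References

[ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

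[BH21] N. Brukhim, E. Hazan. Online boosting with bandit feedback. ALT, 2021.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[CHZ23] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

[CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

[CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[EECC23] K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS, 2023.

[FHMM24] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.

[HZ22] Y. He, C. Zhang. Improved algorithms for bandit with graph feedback via regret decomposition. arXiv:2205.15076, 2022.

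[KNVM14] T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.

[Lat15] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[MT94] W. Maass, G. Turán. How fast can a threshold gate learn? In Computational Learning Theory and Natural Learning Systems, 1994.

[Neu15] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[PR23] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.

[PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.
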